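# Learning the Reward Gaps from an Unknown Explorative Demonstrator

Claude

*Autonomous unpublished manuscript*

## Abstract

In the inverse bandit problem, an observer sees the actions of a bandit learner but none of her rewards, and must estimate the gaps between the arms. Near-optimal estimators are known for deterministic learners whose confidence widths are given to the observer, and randomized learners were left open. We solve the problem for Gaussian Thompson sampling, without knowing its exploration parameter $\alpha$. One demonstration of length $T$ gives accuracy $\epsilon$ with probability $1-\delta$ once $\log T$ is of order $\epsilon^{-2}\log(1/\delta)+\delta^{-1/\alpha+o(1)}$, and both terms are necessary even when $\alpha$ is known. Hiding the rewards therefore raises the required length from polynomial in $1/\delta$ to exponential in a power of $1/\delta$. If the demonstrator may also be a UCB learner whose confidence level drifts, the gaps can still be recovered. The factor $\epsilon^{-2}$ then becomes $\epsilon^{-4}$, which is again tight.

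## 1 Introduction

Inferring rewards from behavior is a basic task in preference learning. An expert reveals little, since she always takes the best action. A demonstrator who is still learning reveals more, because her exploration depends on how bad the other actions are. The *inverse bandit* problem (Chan et al., 2019; Guo et al., 2022) asks how accurately the rewards can be estimated from one such sequence of actions.

Guo et al. (2022) proved that the error on an arm pulled $n$ times in expectation is at least of order $n^{-1/2}$. They matched this bound up to a logarithmic factor for UCB and successive elimination. Two difficulties remain. First, their estimators read the rewards off a deterministic switching rule, and they left randomized demonstrators as an open question. Human exploration, in particular, has a random component that resembles Thompson sampling (Gershman, 2018). Second, their observer must know the demonstrator's confidence widths. This looks unavoidable. With exploration parameter $\alpha$, an arm with gap $\Delta$ is typically pulled about $2\alpha\Delta^{-2}\log T$ times, so the count cannot separate a curious learner from a small gap.

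We overcome both difficulties by building on an idea of Yao et al. (2021), who studied a recommender facing a user who learns from hidden rewards. Such a user's decisions can be trusted only after she has gained enough experience. The wait is polynomial in $1/\delta$, because one unlucky reward can freeze her opinion of the best arm. Our observer likewise discards the demonstrator's early decisions. After that point, the logarithms of the times at which she returns to a suboptimal arm follow a noisy random walk. Its drift is $\Delta^2/(2\alpha)$ and, for unit-variance rewards, its volatility is $\Delta/\alpha$. Twice their ratio is $\Delta$, whatever $\alpha$ is.

For Thompson sampling this gives the optimal error $(\log T)^{-1/2}$. For a larger class of demonstrators it gives $(\log T)^{-1/4}$, which is optimal for that class. The frozen best arm determines the attainable confidence. With probability $(\log T)^{-\alpha-o(1)}$, the demonstrator oversamples a bad arm at the start and then has no reason to return to it, so the observer has no return times to read.

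**Related Work.** The closest direction is inverse bandits. Besides Guo et al. (2022), Guha et al. (2024) treated phased elimination in linear bandits. Petriconi et al. (2026) considered randomized demonstrators, including Thompson sampling. They recover the demonstrator's *subjective* gap estimates by inverting her arm-selection distribution. We estimate the true gaps from one realized sequence, with unknown tuning and matching lower bounds.

A second direction studies the distribution of regret. Fan and Glynn (2022) proved central limit theorems for Thompson sampling and UCB by analyzing the times between suboptimal pulls. When $\alpha$ is known, their results already imply error $(\log T)^{-1/2}$ in probability. Our Lemmas 3 and 4 take the same viewpoint, but we need the individual increments in order to eliminate $\alpha$. Polynomial regret tails go back to Audibert et al. (2009) and Fan and Glynn (2021). Our confidence lower bound adapts the two-instance construction of Yao et al. (2021). Their instances have different best arms, whereas ours share the best arm and differ in the gap.

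Finally, subsampling is a standard way to estimate volatility under noise (Zhang et al., 2005). We use it against disturbances that may depend on the walk itself.

## 2 Modeling the Demonstrator's Revealed Preferences

There are $K\ge2$ arms, and the $n$-th pull of arm $i$ pays $X_{i,n}$. All rewards are independent. Those of arm $i$ are identically distributed and 1-sub-Gaussian, with mean $\mu_i$ and variance $\sigma_i^2>0$. The best arm is unique. We label it 1 in the analysis and write $\Delta_i=\mu_1-\mu_i$.

Let $\bar X_{i,n}$ be the mean of the first $n$ rewards of arm $i$, and let $n_i(t)$ count its pulls before step $t$. The demonstrator first pulls each arm once. Each later step $t$ proceeds as follows:

1. She computes the indices $\theta_{i,t}=\bar X_{i,n_i(t)}+\xi_{i,t}/\sqrt{n_i(t)}$.
2. She pulls the arm $a_t$ with the largest index, breaking ties by a fixed rule, and sees its reward.
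3. The observer sees only $a_t$.

**The two types.** Each type has a parameter $\alpha>0$.

- A *Thompson sampler* draws the $\xi_{i,t}$ independently from $N(0,\alpha)$. The case $\alpha=1$ is posterior sampling for unit-variance Gaussian rewards under a flat prior.
- A *drifting UCB learner* uses $\xi_{i,t}=\sqrt{2\alpha\log(\rho_{i,t}t)}$. Here $\rho_{i,t}\in[1,\bar\rho]$ is an arbitrary function of her history, and $\bar\rho>1$ is fixed. This is the confidence level of Yao et al. (2021), with a factor that may also depend on the arm.

**The observer.** The observer estimates the gaps from $a_1,\dots,a_T$. It does not know $\alpha$, $\bar\rho$ or the rule for $\rho_{i,t}$. Some unit of measurement is needed, because multiplying the rewards by $\lambda$ and $\alpha$ by $\lambda^2$ changes no action. We therefore assume that the $\sigma_i$ are known. Without them, our results give estimates of $\Delta_i/\sigma_i$.

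We write $L=\log T$ and $\ell=\log(1/\delta)$, and in the analysis we let the demonstrator continue past step $T$. Positive constants $c,C$ may change from line to line. They depend only on $K$, $\alpha$, $\bar\rho$, the gaps, the variances and the exponent $q$ introduced below. They are uniform when these parameters range over compact subsets of their domains.

## 3 Learning the Gaps from Return Times

Let $\tau_{i,n}$ be the step of the $(n+1)$-th pull of arm $i$. This is when the demonstrator returns to the arm having seen $n$ of its rewards. Let $W_{i,n}=\tau_{i,n}-\tau_{i,n-1}$ be the wait before that return.

The estimator has two phases. Phase-1 removes the early returns, which reflect an unreliable opinion of the best arm. Phase-2 measures the drift and volatility of the remaining ones.

> **Algorithm 1: Phase-1 Waiting**
>
> **Input:** $a_1,\dots,a_T$.
>
> Set $\hat\Delta_i=0$ for the most pulled arm. For each other arm $i$, let $m$ be the largest power of two with $\tau_{i,2m}\le T$.
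>
> **Output:** $m$ and $\tau_{i,m-1},\dots,\tau_{i,2m}$ for each such arm.

> **Algorithm 2: Phase-2 Timing**
>
> **Input:** the output of Phase-1 for arm $i$. Below, $\bar D$ and $S^2$ are the empirical mean and variance of the $D_j$.
>
> **Fine version.** For $1\le j\le m$, let $D_j=\log W_{i,m+j}-\log W_{i,m+j-1}$. Set
> $$\hat\Delta_i=\frac{2\sigma_i\bar D}{\sqrt{S^2-\pi^2/3}}.$$
>
> **Block version.** Let $k=\lceil\sqrt{m/\ell}\rceil$. For $1\le j\le\lfloor m/k\rfloor$, let $D_j=\log\tau_{i,m+jk}-\log\tau_{i,m+(j-1)k}$. Set
> $$\hat\Delta_i=\frac{2\sigma_i\bar D}{\sqrt k\,S}.$$
>
> **Output:** $\hat\Delta_i$, or 0 if it is undefined.

Our first main result concerns Thompson sampling.

**Theorem 1.** *Let the demonstrator be a Thompson sampler, and let $0<q<\alpha$. For all $T\ge C$ and $(\log T)^{-q}\le\delta\le1/100$, with probability at least $1-\delta$ the fine version satisfies*
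$$\max_i|\hat\Delta_i-\Delta_i|\le C\sqrt{\frac{\log(1/\delta)}{\log T}}.$$

The block version does not need to know the demonstrator's type.

**Theorem 2.** *Let the demonstrator be of either type, and let $q,T,\delta$ be as in Theorem 1. With probability at least $1-\delta$ the block version satisfies*
$$\max_i|\hat\Delta_i-\Delta_i|\le C\Big(\frac{\log(1/\delta)}{\log T}\Big)^{1/4}.$$
*If $\alpha$ is known, replacing its output by $\sqrt{2\alpha\bar D/k}$ gives the bound of Theorem 1.*

Table 1 splits the required value of $\log T$ into two terms. Section 3.3 shows that every entry is tight, already for two Gaussian arms.

*Table 1: The order of $\log T$ needed for accuracy $\epsilon$ with probability $1-\delta$ is the sum of the last two columns.*

| Demonstrator | $\alpha$ | Phase-1 | Phase-2 |
|---|---|---|---|
| Thompson sampler | known or unknown | $\delta^{-1/\alpha+o(1)}$ | $\epsilon^{-2}\log(1/\delta)$ |
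| Either type | known | $\delta^{-1/\alpha+o(1)}$ | $\epsilon^{-2}\log(1/\delta)$ |
| Either type | unknown | $\delta^{-1/\alpha+o(1)}$ | $\epsilon^{-4}\log(1/\delta)$ |

### 3.1 Upper Bound for Phase-2

Fix a suboptimal arm $i$ and drop its subscript. The demonstrator's hidden evidence against this arm after $n$ pulls is
$$Z_n=\frac{n(\mu_1-\bar X_n)^2}{2\alpha}=dn+vM_n+\frac{M_n^2}{2\alpha n},\qquad d=\frac{\Delta^2}{2\alpha},\quad v=\frac{\Delta}{\alpha},\tag{1}$$
where $M_n=\sum_{s\le n}\zeta_s$ and $\zeta_s=\mu_i-X_{i,s}$. Apart from the last term this is a random walk, and $\Delta=2d/v$. The next two lemmas show that the return times expose it.

**Lemma 3.** *Consider a Thompson sampler and $0<q<\alpha$. On a possibly enlarged probability space, there are i.i.d. standard exponential variables $E_n$, independent of the rewards, with the following property. For each $m$, with probability at least $1-Cm^{-q}$, all $n\ge m$ satisfy*
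$$\big|\log W_n-Z_n-\tfrac12\log(4\pi Z_n)-\log E_n\big|\le C/n.$$

Since $\operatorname{Var}(\log E_n)=\pi^2/6$, the demonstrator's randomization adds $\pi^2/3$ to the variance of each increment, whatever $\alpha$ is. The fine version subtracts this amount.

**Lemma 4.** *Consider a drifting UCB learner and $0<q<\alpha$. For each $m$, with probability at least $1-Cm^{-q}$, all $n\ge m$ satisfy $\tau_n\ge ce^{Z_n}$ and $W_n\le Ce^{Z_n}$.*

For both types, $\log\tau_n$ thus follows $Z_n$ on $[m,2m]$, up to a common shift and a disturbance of constant size. Blocks of length $k$ reduce the disturbance's effect on the volatility to $k^{-1/2}$, at the price of a sampling error $\sqrt{k\ell/m}$. The block version balances the two.

### 3.2 Upper Bound for Phase-1

Both lemmas require the demonstrator to know the value of the best arm almost exactly. The next lemma bounds how long that takes.

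**Lemma 5.** *There are constants $c_0,C_0$ such that, for either type, every $0<q<\alpha$ and every $m$, the following event $\mathcal G_m$ has probability at least $1-Cm^{-q}$:*

*(a) $|\bar X_{i,n}-\mu_i|\le n^{-2/5}$ for all $i$ and all $n\ge m$;*

*(b) $e^{c_0n}<\tau_{i,n-1}<\tau_{i,n}\le e^{C_0n}$ for all $i\ne1$ and all $n\ge m$;*

*(c) for all $t\ge e^{c_0m}$, we have $|\theta_{1,t}-\mu_1|\le t^{-1/3}$, and at most $C_0\log t$ of the first $t$ steps pull a suboptimal arm.*

By (b), Phase-1 selects $m$ of order $\log T$. The failure probability $m^{-q}$ is the source of the restriction $\delta\ge(\log T)^{-q}$. The lemmas are proved in Appendix A and the two theorems in Appendix B.

### 3.3 The Lower Bound

We now show that neither rate can be improved, and that the restriction on $\delta$ is necessary.

**Theorem 6.** *Consider two arms with unit-variance Gaussian rewards, and fix $\Delta,\alpha,q>0$. For all sufficiently large $T$, the following hold for every estimator. In (i) and (ii), the demonstrator is any fixed learner of either type with parameter $\alpha$, and the estimator may know her algorithm.*

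*(i) If $q>\alpha$, then on an instance with gap $\Delta$ or $\Delta+1$, the error is at least $1/2$ with probability at least $L^{-q}$.*

*(ii) If $q<\alpha$ and $L^{-q}\le\delta\le1/100$, then on an instance with gap $\Delta+o(1)$, the error is at least $c\sqrt{\ell/L}$ with probability greater than $\delta$.*

*(iii) For the same $q$ and $\delta$ as in (ii), there are an instance with gap $\Delta+o(1)$ and a drifting UCB learner with parameter $\alpha+o(1)$ for which the error is at least $c(\ell/L)^{1/4}$ with probability greater than $\delta$.*

**Proof Sketch.** For (i), let the first reward of the best arm be about $-\sqrt{2\alpha\log L}$. The demonstrator then pulls the other arm $CL$ times in a row. Once the best arm recovers, she stays with it until step $T$, whether the gap is $\Delta$ or $\Delta+1$. Part (ii) is a standard change of measure. For (iii), a learner with a slightly larger gap and parameter rescales her rewards and imitates an ordinary UCB learner. She keeps the accumulated discrepancy bounded by a weak restoring drift, and absorbs it into $\rho_{i,t}$. The complete proof is in Appendix C.

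Part (i) is a cost of hiding the rewards. An observer who sees them reaches accuracy $1/2$ with failure probability $T^{-c}$ (Appendix C.4).

Part (i) also shows when the rate of Guo et al. (2022) is attainable in expectation. Suppose a bound on the gaps is known and the estimate is clipped to that range. For $\alpha>1/2$, integrating the tail in Theorem 1 gives expected error $O(L^{-1/2})$. For $\alpha<1/2$, every estimator has worst-case expected error at least $L^{-\alpha-o(1)}$.

## 4 Discussions and Future Work

The number of times a learner explores an arm reveals only $\Delta^2/\alpha$. The irregularity of her exploration separates the two quantities, and for Thompson sampling it does so at no cost in the rate. Our results are theoretical. They hold for large $T$ with instance-dependent constants, and they determine the confidence exponent only up to $o(1)$. Two questions remain.

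**A shared drift.** The construction in Theorem 6(iii) uses a separate factor $\rho_{i,t}$ for each arm. If three or more arms share one factor, each suboptimal arm could serve as a clock for another, and a faster rate may be possible.

**Beyond Gaussian perturbations.** Our upper bounds allow general sub-Gaussian rewards, but they do not cover Beta posteriors or contextual learners. Those need their own versions of Lemma 3.

## References

- S. Agrawal and N. Goyal. Further optimal regret bounds for Thompson sampling. *AISTATS*, 2013.
- J.-Y. Audibert, R. Munos and C. Szepesvári. Exploration–exploitation tradeoff using variance estimates in multi-armed bandits. *Theoretical Computer Science*, 2009.
- L. Chan, D. Hadfield-Menell, S. Srinivasa and A. Dragan. The assistive multi-armed bandit. arXiv:1901.08654, 2019.
- L. Fan and P. W. Glynn. The fragility of optimized bandit algorithms. arXiv preprint, 2021.
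- L. Fan and P. W. Glynn. The typical behavior of bandit algorithms. arXiv preprint, 2022.
- S. J. Gershman. Deconstructing the human algorithms for exploration. *Cognition*, 2018.
- E. Guha, J. James, K. Acharya, V. Muthukumar and A. Pananjady. One shot inverse reinforcement learning for stochastic linear bandits. *UAI*, 2024.
- W. Guo, K. K. Agrawal, A. Grover, V. Muthukumar and A. Pananjady. Learning from an exploring demonstrator: Optimal reward estimation for bandits. *AISTATS*, 2022. arXiv:2106.14866.
- T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.
- S. V. Nagaev. Large deviations of sums of independent random variables. *Annals of Probability*, 1979.
- M. Petriconi, N. Menet and C. Vernade. Learning from a bandit learner. arXiv:2610.26103, 2026.
- F. Yao, C. Li, D. Nekipelov, H. Wang and H. Xu. Learning the optimal recommendation from explorative users. arXiv:2110.03068, 2021.
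- L. Zhang, P. A. Mykland and Y. Aït-Sahalia. A tale of two time scales. *Journal of the American Statistical Association*, 2005.

## Appendix A. Omitted Proofs from Sections 3.1 and 3.2

We may assume that $m$ exceeds a large constant, since otherwise the probability bounds are trivial. Let $\bar\Phi$ denote the standard Gaussian upper tail.

### A.1 Proof of Lemma 5

Let $\eta=\min_{i\ne1}\Delta_i/3$. Call a step $t>K$ *low* if every index is at most $\mu_1-\eta$, and let $B$ be the total number of low steps. We first show that
$$\mathbb P(B>x)\le Cx^{-q}\qquad(x\ge1).\tag{2}$$

For a drifting UCB learner, $B>x$ implies that some step $t>x$ is low. Then $\bar X_{1,s}+\sqrt{2\alpha\log x/s}\le\mu_1-\eta$ for some $s$. This has probability at most $x^{-\alpha}\sum_se^{-\eta^2s/2}$.

For a Thompson sampler we use the geometric waiting argument of Agrawal and Goyal (2013). Let
$$U_s=\sqrt s(\mu_1-\bar X_{1,s}),\qquad p_s=\bar\Phi\big((U_s-\eta\sqrt s)/\sqrt\alpha\big).$$
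Condition on the rewards. Consider the steps at which arm 1 has $s$ pulls and all other indices are at most $\mu_1-\eta$. At each of them the index of arm 1 exceeds $\mu_1-\eta$ with probability $p_s$, and then arm 1 is pulled. So the number $B_s$ of low steps with $n_1(t)=s$ satisfies $\mathbb P(B_s\ge j)\le\mathbb E(1-p_s)^j$ for $j\ge1$.

We bound this in two ways. Since $U_s$ is 1-sub-Gaussian, $\mathbb E(1-p_s)\le e^{-\eta^2s/(2+2\alpha)}$. Next, fix $q'\in(q,\alpha)$. From $p_s\ge c(1+|U_s|)^{-1}e^{-U_s^2/(2\alpha)}$ we get $\mathbb Ep_s^{-q'}\le C$, and $(1-p)^j\le C(pj)^{-q'}$ then gives $\mathbb E(1-p_s)^j\le Cj^{-q'}$. A weighted geometric mean of the two bounds yields $\mathbb P(B_s\ge j)\le Cj^{-q}e^{-cs}$. Summing $\mathbb P(B_s>x/(2s^2))$ over $s$ proves (2).

Set $c_0=\eta^2/(48\alpha)$. By (2) and union bounds, the following hold together with probability at least $1-Cm^{-q}$:

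- $B\le m/8$;
- $|\bar X_{i,n}-\mu_i|\le n^{-2/5}$ for all $i$ and all $n\ge m/8$;
- $|\xi_{i,t}|\le\sqrt{6\alpha\log\max(t,e^{c_0m})}$ for all $i$ and $t$.

The second item gives (a). For $t\ge e^{c_0m}$, put $\nu(t)=6\alpha\eta^{-2}\log t\ge m/8$. Up to time $t$, a suboptimal arm with at least $\nu(t)$ pulls has index at most $\mu_i+2\eta\le\mu_1-\eta$, so it can be pulled only at low steps. It is therefore pulled at most $\nu(t)+1+B\le3\nu(t)$ times up to time $t$.

Taking $t=e^{c_0n}$ gives at most $3n/8$ pulls, which proves the lower bound in (b). We also obtain the count in (c), and $n_1(t)\ge t/2$. Hence
$$|\theta_{1,t}-\mu_1|\le(t/2)^{-2/5}+\sqrt{12\alpha\log t/t}\le t^{-1/3}.$$

It remains to bound $\tau_{i,n}$ from above, for $i\ne1$ and $n\ge m$. Except with probability $2ne^{-n/2}$, we have $\sqrt s|\bar X_{i,s}-\mu_i|\le\sqrt n$ for all $s\le n$. In that case, while arm $i$ has at most $n$ pulls,
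$$\xi_{i,t}>(\Delta_i+2)\sqrt n\quad\Longrightarrow\quad\theta_{i,t}>\mu_1+1.\tag{3}$$

Let $t'=e^{C_0n}$ with $C_0$ large. The left side of (3) holds at $\sqrt{t'}$ or more steps of $[t'/2,t']$. For UCB it holds at all of them. For Thompson sampling it holds independently at each step with probability at least $e^{-Cn}$, so by Chebyshev's inequality the claim fails with probability at most $e^{-n}$.

If $\tau_{i,n}>t'$, none of these steps pulls arm 1, which contradicts (c). A union bound over $i$ and $n\ge m$ completes the proof. ∎

### A.2 Proof of Lemma 3

Generate the perturbations of arm $i$ from an i.i.d. $N(0,\alpha)$ array, using entry $(n,j)$ at the $j$-th step at which the arm has $n$ pulls. This does not change the law of the run. Row $n$ determines an infinite sequence of potential indices for the arm. Let $W_n^*$ be the position of the first one above $\mu_1$.

Given the rewards, the $W_n^*$ are independent geometric variables with parameters $\pi_n=\bar\Phi(\sqrt{n/\alpha}\,(\mu_1-\bar X_n))$. We can therefore write
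$$W_n^*=\Big\lceil\frac{E_n}{-\log(1-\pi_n)}\Big\rceil,$$
with i.i.d. standard exponentials $E_n$ independent of the rewards.

Condition on rewards that satisfy Lemma 5(a), and fix $n\ge m$. Then $dn/2\le Z_n\le2dn$ and $\pi_n=\bar\Phi(\sqrt{2Z_n})\le e^{-dn/2}$. Except with probability $e^{-dn/4}$ we have $E_n\ge e^{-dn/4}$, and then
$$\log W_n^*=\log E_n-\log\pi_n+O(e^{-dn/4}).$$
By Mills' ratio, $-\log\pi_n=Z_n+\frac12\log(4\pi Z_n)+O(1/n)$. So it suffices to show that $W_n=W_n^*$.

On $\mathcal G_m$, the index of arm 1 is within $h=e^{-c_0n/3}$ of $\mu_1$ while arm $i$ has $n$ pulls. Hence $W_n=W_n^*$ unless one of the following happens.

1. *The first potential index that is at least $\mu_1-h$ is at most $\mu_1+h$.* In standard units this interval has length $2h\sqrt{n/\alpha}$, and the Gaussian hazard rate on it is at most $C\sqrt n$. The probability is therefore at most $Chn$.

2. *At some step with $n_i(t)=n$, we have $\theta_{i,t}>\mu_1$ but $a_t\notin\{1,i\}$.* Given the past and the other perturbations, the event $\theta_{i,t}>\mu_1$ is increasing in $\xi_{i,t}$, and the event $a_t\notin\{1,i\}$ is decreasing in it. Their joint conditional probability is thus at most $\pi_n$ times that of the second event. Sum this over the steps with $n_i(t)=n$ that are preceded by fewer than $n^2$ pulls outside $\{1,i\}$. The total is at most $n^2\pi_n$. On $\mathcal G_m$ this covers every step with $n_i(t)=n$, since at most $C_0^2n<n^2$ suboptimal pulls occur up to $\tau_n$.

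All these exceptional probabilities are exponentially small in $n$. Summing over $n\ge m$ and adding $\mathbb P(\mathcal G_m^c)$ proves the lemma. ∎

### A.3 Proof of Lemma 4

Work on $\mathcal G_m$, where $dn/2\le Z_n\le2dn$ for $n\ge m$. While arm $i$ has $n$ pulls,
$$\theta_{i,t}-\mu_1=\sqrt{2\alpha/n}\,\Big(\sqrt{\log(\rho_{i,t}t)}-\sqrt{Z_n}\Big),\qquad|\theta_{1,t}-\mu_1|\le e^{-c_0n/3}.$$

If $\log(\bar\rho t)\le Z_n-1$, the first quantity is at most $-c/n$, so arm $i$ is not pulled. Thus $\tau_n\ge e^{Z_n-1}/\bar\rho$.

If $\log t\ge Z_n+1$, the first quantity is at least $c/n$, so arm 1 is not pulled. At most $C_0^2n$ steps up to $\tau_n$ fail to pull arm 1. Thus $W_n\le e^{Z_n+1}+C_0^2n\le Ce^{Z_n}$. ∎

## Appendix B. Proofs of Theorems 1 and 2

### B.1 Common steps

Call a statement *likely* if, for any prescribed constant $C_*$, its constants can be chosen so that it fails with probability at most $\delta/C_*$ for large $T$. We use a bounded number of likely statements, so they hold together with probability at least $1-\delta$.

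When $m$ is of order $L$, the conclusions of Lemmas 3–5 are likely, because we may apply them with an exponent in $(q,\alpha)$. By Lemma 5, it is likely that arm 1 is the most pulled arm and that Phase-1 selects $m\in[cL,CL]$ for every other arm. This interval contains a bounded number of powers of two. It therefore suffices to treat one arm and one deterministic $m$ in the interval.

We use the Fuk–Nagaev inequality (Nagaev, 1979). For $r\ge2$ and centered i.i.d. variables $V_1,\dots,V_b$ with bounded $r$-th moment,
$$\mathbb P\Big(\Big|\sum_jV_j\Big|>x\Big)\le2e^{-cx^2/b}+Cbx^{-r},$$
where $c,C$ depend only on $r$ and the moment bound. Taking $r$ large gives the following fact.

**(F)** If $b\ge c\sqrt L$ and each moment is bounded uniformly in $T$, it is likely that an average of $b$ i.i.d. variables is within $C\sqrt{\ell/b}$ of its mean.

Fix a constant $\gamma\in(0,1/2]$. By the sub-Gaussian maximal inequality, it is likely that $|M_n|/n\le u:=C\sqrt{\ell/m}$ for all $\gamma m\le n\le2m$. Note that $u\to0$, since $\ell\le q\log L$. For $s<n$ we have
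$$\frac{M_n^2}{n}-\frac{M_s^2}{s}=\frac{(M_n-M_s)(M_n+M_s)}{n}-\frac{M_s^2(n-s)}{ns}.$$
So (1) gives, for $\gamma m\le s<n\le2m$,
$$\big|Z_n-Z_s-d(n-s)-v(M_n-M_s)\big|\le Cu|M_n-M_s|+Cu^2(n-s).\tag{4}$$

Finally, adding a vector to a sample changes its empirical mean and standard deviation by at most the root mean square of that vector.

### B.2 Proof of Theorem 1

Since $Z_n\ge cm$ on $[m,2m]$, we have $|\log Z_n-\log Z_{n-1}|\le C|Z_n-Z_{n-1}|/m$ for $m<n\le2m$. Lemma 3 and (4) then give, with $n=m+j$,
$$D_j=D_j^0+r_j,\qquad D_j^0=d+v\zeta_n+\log E_n-\log E_{n-1},\qquad|r_j|\le Cu(1+|\zeta_n|).$$
By (F), it is likely that the $r_j$ have root mean square at most $Cu$.

The $D_j^0$ have mean $d$, variance $v^2\sigma^2+\pi^2/3$ and bounded moments of every order. Those with even $j$ are i.i.d., and so are those with odd $j$. Apply (F) to both subsequences and to their squares. It is then likely that
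$$\bar D=d+O(u),\qquad S^2-\pi^2/3=v^2\sigma^2+O(u).$$
Since $v\sigma>0$, we conclude that $\hat\Delta=2d/v+O(u)=\Delta+O(\sqrt{\ell/L})$. ∎

### B.3 Proof of Theorem 2

For a Thompson sampler put $\beta=1/2$. For a drifting UCB learner put $\beta=0$ and $E_n=1$. Let $m_0=\lceil\gamma m\rceil$, with $\gamma$ small enough that $C_0m_0\le dm/2$. By Lemmas 3–5 applied at $m_0$, it is likely that $\tau_{m_0}\le e^{dm/2}$ and that, for $m_0\le n\le2m$,
$$Z_n\ge dn/2,\qquad\tau_n\ge cm^\beta E_ne^{Z_n},\qquad W_n\le Cm^\beta E_ne^{Z_n}.$$

For $m\le n\le2m$, define $e_n=\log\tau_n-Z_n-\beta\log m$. Summing the waits gives
$$\log E_n-C\le e_n\le C+\log\Big(1+\sum_{0\le j<n-m_0}E_{n-j}e^{Z_{n-j}-Z_n}\Big).$$
By (4), $Z_{n-j}-Z_n\le-dj/2+2v|M_n-M_{n-j}|$.

We first remove the terms with $j\ge k$. Except with probability $Cm^2e^{-ck}$, all of them have $E_{n-j}\le m$ and $2v|M_n-M_{n-j}|\le dj/4$. Since $k\ge m^{1/3}$, it is likely that they sum to at most 1 for every $n$. Hence $|e_n|\le C+V_n$, where
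$$V_n=|\log E_n|+\log\Big(2+\sum_{0\le j<k}E_{n-j}e^{-dj/4}\Big)+\max_{0\le j<k}\Big(2v|M_n-M_{n-j}|-\frac{dj}4\Big).$$

Each of these three terms has an exponential tail, uniformly in $k$. For the second this follows from Markov's inequality. For the third, sum the bound $2\exp(-(x+dj/4)^2/(8v^2j))$ over $j\ge1$.

Let $b=\lfloor m/k\rfloor\ge c\sqrt L$. The variable $V_n$ depends only on the pairs $(E_s,\zeta_s)$ with $n-k<s\le n$. So $V_m,V_{m+k},\dots,V_{m+bk}$ are i.i.d., and by (F) it is likely that their mean square is at most $C$.

Put $U_j=(M_{m+jk}-M_{m+(j-1)k})/\sqrt k$. These are i.i.d., centered and 1-sub-Gaussian, with variance $\sigma^2$. By (4),
$$D_j=dk+v\sqrt k\,U_j+r_j,\qquad|r_j|\le|e_{m+jk}|+|e_{m+(j-1)k}|+Cu\sqrt k|U_j|+Cu^2k.$$
Since $u\sqrt k\to0$, it is likely that the $r_j$ have root mean square at most $C$. Applying (F) to $U_j$ and $U_j^2$, it is likely that
$$\frac{\bar D}k=d+O\Big(\sqrt{\frac\ell m}+\frac1k\Big),\qquad\frac S{\sqrt k}=v\sigma+O\Big(\sqrt{\frac{k\ell}m}+\frac1{\sqrt k}\Big).$$
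With $k=\lceil\sqrt{m/\ell}\rceil$, the two errors are $O(\sqrt{\ell/m})$ and $O((\ell/m)^{1/4})$. Both claims follow from $\Delta=2d/v=\sqrt{2\alpha d}$. ∎

## Appendix C. Proof of Theorem 6

Parts (ii) and (iii) use the Bretagnolle–Huber inequality (Lattimore and Szepesvári, 2020, Theorem 14.2): for any event $\mathcal S$, $P(\mathcal S^c)+Q(\mathcal S)\ge\frac12e^{-\mathrm{KL}(Q\|P)}$. For $\delta\le1/100$ it gives
$$\mathrm{KL}(Q\|P)\le\ell/2\quad\Longrightarrow\quad P(\mathcal S^c)+Q(\mathcal S)\ge\tfrac12\sqrt\delta\ge5\delta.\tag{5}$$

### C.1 Part (i)

Consider the means $(\Delta,0)$ and $(\Delta+1,0)$. Set
$$N=\lceil384\alpha L/\Delta^2\rceil,\qquad z=\sqrt{2\alpha\log(\bar\rho(N+1))},$$
$$x=z+3+2\sqrt\alpha,\qquad s=\lceil8(x+1+\Delta)/\Delta\rceil.$$

Generate a run from the first $s$ rewards of arm 1, the *centered* later rewards of arm 1, the rewards of arm 2, and any Gaussian perturbations. The laws $P$ and $Q$ of these variables in the two instances differ only in the first $s$ coordinates.

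In the first instance, let $t_0$ be the step of the $s$-th pull of arm 1. Let $\mathcal F$ be the event that $X_{1,1}\in[-x-1,-x]$ and the following hold.

1. For all $j\ge1$, $\bar X_{2,j}\ge-2$ and $\xi_{2,j+2}\ge-2\sqrt{\alpha j}$. For all $3\le t\le N+1$, $\xi_{1,t}\le z$.
2. For all $j\ge N$, $\bar X_{2,j}\le\Delta/8$. For all $3\le t\le T$, $\xi_{2,t}\le\sqrt{6\alpha L}$.
3. For all $j\ge s$, $\sum_{n=2}^j(X_{1,n}-\Delta)\ge-j\Delta/8$.
4. If $t_0$ is finite, then $\xi_{1,t_0+1+j}>-\Delta\sqrt{s+j}/2$ for all $j\ge0$.

Given $X_{1,1}$, item 1 fails with probability at most $2\sum_{j\ge1}e^{-2j}+o(1)<1/3+o(1)$. Each other item fails with probability $o(1)$. For item 4 this uses that $t_0$ is a stopping time and $s\to\infty$. For UCB, all conditions on $\xi$ hold automatically. Hence
$$P(\mathcal F)\ge ce^{-(x+1+\Delta)^2/2}=L^{-\alpha-o(1)}.$$

On $\mathcal F$, item 1 implies by induction that $\theta_{1,t}\le-3-2\sqrt\alpha<\theta_{2,t}$ for $3\le t\le N+1$. Arm 2 then has $N$ pulls, and item 2 keeps its index at most $\Delta/4$ until step $T$. Item 3 and the choice of $s$ give $\bar X_{1,j}\ge3\Delta/4$ for $j\ge s$. By item 4 and induction, every step after $t_0$ and up to $T$ pulls arm 1.

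The run in the second instance is identical up to $t_0$. Afterwards its rewards on arm 1 are larger, so the same inequalities apply. The two action sequences therefore coincide on $\mathcal F$. Moreover, on $\mathcal F$,
$$\frac{dQ}{dP}=\exp\big(s(\bar X_{1,s}-\Delta)-s/2\big)\ge e^{-s\Delta/4-s/2}=L^{-o(1)},$$
because $s=O(\sqrt{\log L})$.

Any estimate is at distance at least $1/2$ from one of the two gaps. So the two error probabilities sum to at least $L^{-o(1)}P(\mathcal F)\ge L^{-\alpha-o(1)}$, which exceeds $2L^{-q}$ for large $T$. ∎

### C.2 Part (ii)

Let $N=\lceil C_0L\rceil$ and $\epsilon=\sqrt{\ell/(4N)}$. Compare the means $(0,-\Delta)$ and $(0,-\Delta-2\epsilon)$. Let $\mathcal S$ be the event that arm 2 is pulled at most $N$ times and the estimate is at most $\Delta+\epsilon$.

This event depends on arm 2 only through its first $N$ rewards, whose divergence is $2N\epsilon^2=\ell/2$. By Lemma 5(c), in the first instance arm 2 is pulled more than $N$ times with probability $o(\delta)$. By (5), the two probabilities of an error of at least $\epsilon$ sum to at least $5\delta-o(\delta)>2\delta$. ∎

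### C.3 Part (iii)

We may assume $\delta\ge L^{-\alpha/10}$, since raising $\delta$ to this value changes $\ell$ by at most a factor of 10. Let $m=\lceil L^{1/5}\rceil$, $N=\lceil C_0L\rceil$ and $\epsilon=c_2(\ell/L)^{1/4}$, where the small constant $c_2$ is chosen last. Note that $\epsilon m\log L\to0$.

**The two demonstrators.** Learner A faces the means $(0,-\Delta)$ and uses parameter $\alpha$ with $\rho_{i,t}=\sqrt{\bar\rho}$. Learner B faces the means $(0,-\Delta/(1-\epsilon))$ and uses parameter $\alpha/(1-\epsilon)^2$.

Multiply B's rewards and indices by $1-\epsilon$. She then has A's means and parameter, but her noise is $(1-\epsilon)g_{i,n}$, with $g_{i,n}$ independent standard Gaussians. By moving $\rho_{i,t}$ away from $\sqrt{\bar\rho}$, she can shift the index of arm $i$ in either direction by any amount up to
$$c_1\big/\sqrt{n_i(t)\log t},\tag{6}$$
for a constant $c_1>0$.

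B simulates A on fictitious rewards. Their noise is $g_{1,n}$ on arm 1 and $g_{2,n}+f_n$ on arm 2, with $f_n$ defined below. She chooses her factors so that the difference between her two indices equals the simulated difference. If this is ever impossible, she uses $\rho_{i,t}=1$ from then on. With the two means built in as constants, this rule is a function of her history, so B is a drifting UCB learner.

**The restoring drift.** Let $y_0=c_1/(2\sqrt{C_0})$, $w=\epsilon/y_0$ and $\psi(y)=-\kappa w^2y/(1-y^2)$, for a constant $\kappa$ chosen below. Starting from $Y_0=0$, put
$$f_n=y_0\psi(Y_{n-1}),\qquad Y_n=Y_{n-1}+wg_{2,n}+\psi(Y_{n-1}).$$
Then $y_0Y_n$ is the fictitious total of the first $n$ rewards of arm 2 minus the rescaled true total. Say that a *breakdown* occurs at the first $n\le N$ with $|g_{2,n}|>\log L$ or $1-Y_n^2<\sqrt w$. After a breakdown, and for $n>N$, set $f_n=0$.

Let $H(y)=(1-y^2)^{-r}$ for a large constant $r$. Suppose that $\omega:=1-y^2\ge\sqrt w$ and $|g|\le\log L$. The step $wg+\psi(y)$ is then $o(\sqrt w)$, so $H''\le C_r\omega^{-r-2}$ along it, with $C_r$ depending only on $r$. We also have $\psi(y)^2\le w^2$ and $H'(y)\psi(y)=-2r\kappa w^2y^2\omega^{-r-2}$. By Taylor's theorem and the symmetry of $g\sim N(0,1)$,
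$$\mathbb E\Big[\big(H(y+wg+\psi(y))-H(y)\big)\mathbf 1_{|g|\le\log L}\Big]\le w^2\omega^{-r-2}(C_r-r\kappa y^2)\le w^2(C-\omega^{-2}).$$
For the last inequality, take $\kappa=4(C_r+1)/r$ and treat $|y|\ge1/2$ and $|y|<1/2$ separately.

Sum this over $n$ until $N$ or breakdown, leaving $Y$ unchanged on a step with $|g_{2,n}|>\log L$. Since $Nw^2\ge1$ for large $T$, the final value $Y_{\rm end}$ satisfies
$$\mathbb EH(Y_{\rm end})+w^2\,\mathbb E\sum_n(1-Y_{n-1}^2)^{-2}\le CNw^2.$$

This has two consequences. First, a breakdown has probability at most $CNw^{2+r/2}+2Ne^{-(\log L)^2/2}$, which is $o(\delta)$ for large $r$.

Second, let $P$ be the law of A's noise and $Q$ the law of the fictitious noise. Each $f_n$ is determined by the earlier fictitious noise, so the chain rule gives
$$\mathrm{KL}(Q\|P)=\tfrac12\,\mathbb E\sum_nf_n^2\le CNw^4\le CL\epsilon^4\le\ell/2,$$
once $c_2$ is small enough.

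**The imitation succeeds.** Let $\bar g_{1,n}$ be the mean of $g_{1,1},\dots,g_{1,n}$. Let $\mathcal H$ be the set of noise arrays on which A's run satisfies $\mathcal G_m$ and $\sqrt n|\bar g_{1,n}|\le C\sqrt m$ for all $n\le e^{c_0m}$. Lemma 5 with exponent $3\alpha/4$ and a union bound give $P(\mathcal H^c)=o(\delta)$.

Suppose the fictitious noise lies in $\mathcal H$ and there is no breakdown. Fix a step $3\le t\le T$ of the simulation and write $n_i=n_i(t)$. By Lemma 5(c), $n_2\le N$.

Since $|y+\psi(y)|\le|y|$ before breakdown,
$$|Y_n|\le\min(1,nw\log L)\le\min\big(1,\sqrt{n/m}\big).$$
Lemma 5(b) gives $\log t\le C_0\max(n_2,m)$. So the discrepancy in the empirical mean of arm 2 is
$$\frac{y_0|Y_{n_2}|}{n_2}\le\frac{y_0}{\sqrt{n_2\max(n_2,m)}}\le\frac{c_1}{2\sqrt{n_2\log t}}.$$
This uses half of the allowance (6) for arm 2.

The discrepancy on arm 1 is $\epsilon|\bar g_{1,n_1}|$. There are two cases.

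- If $t<e^{c_0m}$, it is at most $C\epsilon\sqrt{m/n_1}$. This is within the allowance for arm 1, because $\epsilon m\to0$.
- If $t\ge e^{c_0m}$, it is at most $(t/2)^{-2/5}$, while $n_2\le C_0\log t$. This is within the unused half of the allowance for arm 2.

Hence B reproduces the simulated actions up to step $T$.

**Conclusion.** Let $\mathcal S$ be the set of arrays in $\mathcal H$ on which the estimate computed from A's actions is at most the midpoint of the two gaps. The gaps differ by at least $\Delta\epsilon$. So an error of at least $\Delta\epsilon/2$ has probability at least $P(\mathcal S^c)-o(\delta)$ for A, and at least $Q(\mathcal S)-o(\delta)$ for B. By (5), one of these exceeds $\delta$. ∎

### C.4 The comparison with visible rewards

Let $K=2$ and $m=\lfloor cL\rfloor$ with $c$ small. By the estimates in Appendix A.1, the following hold for both arms, except with probability $T^{-c'}$ for a constant $c'>0$:

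- implication (3) is valid with $n=m$;
- its left side holds at $m$ or more steps of $[T/2,T]$;
- an arm with at least $T/3$ pulls has index at most $\mu_1+1$ up to step $T$.

Suppose one arm had fewer than $m$ pulls at time $T$. The other would have at least $T/3$ pulls throughout $[T/2,T]$, so the first would be pulled at each of those $m$ steps, a contradiction. Both arms are therefore pulled at least $m$ times. The estimate $\bar X_{1,m}-\bar X_{2,m}$ is then available, and it errs by $1/2$ or more with probability at most $2e^{-m/16}$. The total failure probability is at most $T^{-c}$ for large $T$. ∎
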